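\documentclass[fleqn,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,times,natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][]{\par\addvspace{.2cm}\noindent{\bf Proof #1}}{\hfill$\Box$\par\vspace{.3cm}}

\title{The exact detection threshold of cumulative shrinkage\\ in high dimensional factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Increasing shrinkage priors are routinely used to learn the number of latent factors, but it is not known how strong a factor must be to survive the shrinkage. We answer this question for the cumulative shrinkage process when the number of variables is proportional to the sample size. The posterior counts exactly the factors whose strength exceeds an explicit threshold. This threshold lies above the Baik--Ben Arous--P\'ech\'e limit, below which no method can work, by an amount of the order of the cube root of the slab scale. Hence every fixed slab deletes some detectable factors, whereas a slowly vanishing scale makes the posterior consistent down to the limit itself. If the loadings are measured in units of the residual standard deviations, these results hold with unknown and unequal residual variances. They require neither sparsity nor an upper bound on the number of factors, and allow weak and pervasive factors to coexist.\\

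\noindent\textit{Some key words:} Factor analysis; Increasing shrinkage; Phase transition; Posterior consistency; Spherical integral; Weak factor
\end{abstract}

\section{Introduction}
\label{sec_intro}
A popular way to infer the dimension of a factor model is to include too many factors and let the prior switch off those that are not needed \citep{bhattacharya2011}. The cumulative shrinkage process of \citet{legramanti2020} draws the variance of each column of loadings from either a spike or a slab, so that the number $H^*$ of slab columns estimates the dimension. In their simulations, where all factors are strong, $H^*$ recovers the truth. Increasing shrinkage is, however, motivated by factors that fade gradually into the noise. One then needs to know where the posterior stops counting, and whether it stops too early.

There is a natural benchmark. Consider $n$ observations from $N_p(0,\Lambda_0\Lambda_0^\T+\Sigma_0)$, where $\Lambda_0\in\Re^{p\times H_0}$ has full column rank and $\Sigma_0=\diag(\sigma_{01}^2,\ldots,\sigma_{0p}^2)$. Put $\rho=(n/p)^{1/2}$, and define the strengths $s_1\geq\cdots\geq s_{H_0}$ of the factors as the eigenvalues of $\rho\Lambda_0^\T\Sigma_0^{-1}\Lambda_0$. If $\Sigma_0$ is known and $p$ is proportional to $n$, a factor produces an outlying sample eigenvalue when its strength exceeds one \citep{baik2005,paul2007}, and cannot be detected consistently when its strength is less than one \citep{onatski2013}. Several frequentist estimators of $H_0$ are built around this transition \citep[e.g.,][]{kritchman2009,fan2022}.

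Bayesian theory has not reached this benchmark. \citet{gao2015}, \citet{ohn2022} and \citet{ohn2024} prove posterior consistency for the rank under sparse loadings and a common residual variance, with signal conditions that are at best optimal in rate. Without sparsity, the results we know of concern approximations to the posterior. \citet{lee2024} and \citet{drton2026} study Bayesian information criteria, under conditions that make the strengths diverge when $p$ is proportional to $n$. For principal component analysis with isotropic noise, \citet{hoyle2008} derives asymptotic approximations to the evidence and \citet{nakajima2012} give a sufficient condition for rank recovery by variational Bayes. The work closest in aim is that of \citet{grushanina2026}, who obtains an activation boundary for weak factors under a related prior. That boundary is conditional on the loadings and on shrinkage parameters, and the marginal posterior is explored by simulation.

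We show that the exact posterior of $H^*$ concentrates on the number of factors stronger than the following threshold, in which $b_\theta$ is the scale of the inverse-gamma slab and $\theta_\infty$ is the location of the spike.

\begin{definition}\label{def_threshold}
Let $\beta=2b_\theta/\rho$ and $\tau=(np)^{1/2}\theta_\infty$, and suppose that $0\leq\tau\leq1+\beta$. For $s\geq1$ and $x>0$ put
\begin{equation}
\phi(s,x)=\int_{1/s}^{\max(x,1/s)}\frac{s+1/s-u-1/u}{(1+\rho u)^2}\,du,\qquad
J_1(x)=\log\Big(1+\frac{\beta}{x}\Big),\qquad
J_0(x)=\frac{x}{\tau}-1-\log\frac{x}{\tau}.
\label{eq_phi}
\end{equation}
Let $g_i(s)=\sup_{x>0}\{\phi(s,x)-J_i(x)\}$ for $i=0,1$, with $g_0=0$ if $\tau=0$. The detection threshold $s^*$ is the zero of $\Delta=g_1-g_0$.
\end{definition}

In \S~\ref{sec_general} we show that $s^*$ is well defined and that $s^*-1$ is of order $b_\theta^{1/3}$. The main theorem is in \S~\ref{sec_factor}. It implies that a choice such as $b_\theta=1/\log n$ gives a posterior that learns $H_0$ under the same signal condition as the best procedure with access to $\Sigma_0$. To our knowledge, no exact posterior for the number of factors was previously known to attain this limit.

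\section{General properties of the detection threshold}
\label{sec_general}
The terms in \eqref{eq_phi} are contributions to a log marginal likelihood, in units of $n/2$. A fitted factor of size $x$ that faces a true factor of strength $s$ gains $\phi(s,x)$. It pays the prior cost $J_1(x)$ if it comes from the slab, and $J_0(x)$ if it comes from the spike. Thus $\Delta(s)$ is the evidence for declaring the factor active, with $s=1$ corresponding to a redundant column. Theorem~\ref{thm_bf} will make this reading precise. All proofs are in the Appendix.

\begin{proposition}\label{prop_threshold}
Let $\rho$ be bounded away from zero and infinity, and let $b_\theta>0$ be bounded. Then $\Delta$ is Lipschitz and strictly increasing on $[1,\infty)$, and has a unique zero $s^*$. There are constants $c,C>0$, not depending on $(\rho,b_\theta,\tau)$, such that
\[
c\,b_\theta^{1/3}\leq s^*-1\leq C\,b_\theta^{1/3},
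\]
and $\Delta'(s)\geq c\,b_\theta(s-1)^2$ for almost every $s\leq s^*+1$.
\end{proposition}

The gap between $s^*$ and one is due to the left tail of the slab. A factor of bounded strength has loadings with mean square of order $1/n$, and an inverse-gamma distribution gives variances of this size a probability that is exponentially small in $b_\theta n$. This is the order of the likelihood gain. The same tail removes the redundant columns, so $b_\theta$ should be small without vanishing too quickly.

\section{Cumulative shrinkage with weak factors}
\label{sec_factor}
\subsection{Model, prior and assumptions}
We model the $n\times p$ data matrix as $Y=\eta\Lambda^\T+E$, where $\eta$ has independent $N(0,1)$ entries and the rows of $E$ are independent $N_p(0,\Sigma)$. The entries of $\Sigma=\diag(\sigma_1^2,\ldots,\sigma_p^2)$ have independent $\mbox{InvGa}(a_\sigma,b_\sigma)$ priors, and
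\begin{equation}
(\lambda_{jh}\mid\theta_h,\sigma_j)\sim N(0,\gamma_j^2\theta_h),\quad
(\theta_h\mid\pi_h)\sim(1-\pi_h)\mbox{InvGa}(a_\theta,b_\theta)+\pi_h\delta_{\theta_\infty},\quad
1-\pi_h=\prod_{l=1}^h(1-v_l),
\label{eq_prior}
\end{equation}
with independent $v_l\sim\mbox{Beta}(1,\alpha)$. There are $H\leq\infty$ columns, and $v_H=1$ if $H$ is finite. The original prior of \citet{legramanti2020} has $\gamma_j=1$. The standardized prior has $\gamma_j=\sigma_j$, a scaling which preserves conjugacy and is also used by \citet{fruhwirth2023}. In both cases all $p$ residual variances are unknown. We write $\Pi(\cdot\mid Y)$ for the posterior. Limits are taken as $n\to\infty$, and quantities not declared fixed may depend on $n$.

\begin{condition}\label{cond_truth}
The ratio $p/n$ and the variances $\sigma_{0j}^2$ are bounded away from zero and infinity, while $H_0\leq n^{o(1)}$ and $\max_{j,h}|\lambda_{0jh}|\leq n^{o(1)}$. For some fixed $\nu\in(0,1)$, the diagonal entries of the orthogonal projection onto the column space of $\Lambda_0$ are at most $n^{-\nu}$.
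\end{condition}

Some restriction of the last kind is necessary, since a factor that loads on a single variable cannot be distinguished from noise. Condition~\ref{cond_truth} covers independent Gaussian loadings, as well as factors spread evenly over disjoint groups of $n^{\nu}$ variables. The strengths may be tied, and may range from arbitrarily small values to order $n$.

\begin{condition}\label{cond_prior}
The hyper-parameters $\alpha,a_\theta,a_\sigma,b_\sigma$ are fixed, $H>H_0$, and $n^{-o(1)}\leq b_\theta\leq C$ for a fixed $C$. Moreover,

(i) either $\theta_\infty=0$, or $n^{-C}\leq\theta_\infty\leq(np)^{-1/2}+2b_\theta/n$ and $H\leq n^{o(1)}$;

(ii) either the prior is the standardized one, or it is the original one and $\Sigma_0=I_p$.
\end{condition}

The upper bound on $\theta_\infty$ is the requirement $\tau\leq1+\beta$ in Definition~\ref{def_threshold}. When $\theta_\infty=0$ the process need not be truncated.

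\subsection{Posterior distribution of the number of factors}
Let $N(s)=\#\{h:s_h>s\}$ be the number of true factors with strength above $s$.

\begin{theorem}\label{thm_main}
Under Conditions~\ref{cond_truth} and~\ref{cond_prior}, there is a fixed $\varepsilon>0$ such that, in probability,
\[
\Pi\{N(s^*+n^{-\varepsilon})\leq H^*\leq N(s^*-n^{-\varepsilon})\mid Y\}\to1.
\]
\end{theorem}

In particular the posterior does not overestimate $H_0$, and it concentrates on $N(s^*)$ unless a strength lies within $n^{-\varepsilon}$ of $s^*$. Combining Theorem~\ref{thm_main} with the bounds on $s^*$ in Proposition~\ref{prop_threshold} gives a dichotomy.

\begin{corollary}\label{cor_main}
Assume Conditions~\ref{cond_truth} and~\ref{cond_prior}.

(i) If $b_\theta\to0$, then $\Pi(H^*=H_0\mid Y)\to1$ in probability whenever $H_0=0$ or $\liminf s_{H_0}>1$.

(ii) If $\liminf b_\theta>0$, there is a fixed $s>1$ such that $\Pi(H^*<H_0\mid Y)\to1$ in probability whenever $H_0\geq1$ and $s_{H_0}\leq s$.
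\end{corollary}

No method can lower the constant one in part (i). To see this, let $p/n$ converge, let $\Sigma_0=I_p$, and consider one factor with fixed strength $s<1$ and a uniformly random direction, so that Condition~\ref{cond_truth} holds with probability tending to one. By invariance, the likelihood ratio against $H_0=0$ is a function of the sample eigenvalues, and \citet{onatski2013} prove that the two laws of these eigenvalues are mutually contiguous. Hence no estimator is consistent in both cases.

Theorem~\ref{thm_main} also applies to some factorizations that are truly infinite, because a change of $o(n^{-1/2})$ in Frobenius norm to the true covariance changes the law of $Y$ by $o(1)$ in total variation. For instance, let the $\lambda_{0jh}$ be independent $N(0,q^h)$ for $h=1,2,\ldots$ and a fixed $q\in(0,1)$. All but $O(\log n)$ columns can be ignored, and the others have strengths $(np)^{1/2}q^h\{1+o(1)\}$. Under the untruncated process, $H^*$ then lies within $1+o(1)$ of $\log\{(np)^{1/2}/s^*\}/\log(1/q)$.

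\subsection{Residual variances and Bayes factors}
Theorem~\ref{thm_main} rests on two results of separate interest. The first concerns $\Sigma$. Accuracy on average would not suffice, because a single underestimated $\sigma_j^2$ can create an outlying eigenvalue in $Y\Sigma^{-1}Y^\T$, and hence a spurious factor. Let $\mathcal S$ be the set of diagonal $\Sigma$ with $\max_j|\sigma_j^2/\sigma_{0j}^2-1|\leq n^{-\nu/7}$.

\begin{theorem}\label{thm_sigma}
Under Conditions~\ref{cond_truth} and~\ref{cond_prior}, there is a sequence $K\leq n^{o(1)}$ such that $\Pi(\Sigma\in\mathcal S,\ H^*\leq K\mid Y)\to1$ in probability.
\end{theorem}

The second result evaluates the marginal likelihood $m(Y\mid H^*,\Sigma)$. Let $\ell_1\geq\cdots\geq\ell_n$ be the eigenvalues of $Y\Sigma^{-1}Y^\T/p$. Put $\psi(s)=(1+\rho s)(1+\rho/s)$, and define $\hat s_h\geq1$ by $\psi(\hat s_h)=\max\{\ell_h,\psi(1)\}$.

\begin{theorem}\label{thm_bf}
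Assume Conditions~\ref{cond_truth} and~\ref{cond_prior} with the standardized prior, and let $K\leq n^{o(1)}$. There is a fixed $\kappa'>0$ such that, with probability tending to one, for all $\Sigma\in\mathcal S$ and all $r\leq\min(K,H-1)$,
\[
\bigg|\frac2n\log\frac{m(Y\mid H^*=r,\Sigma)}{m(Y\mid H^*=0,\Sigma)}-\sum_{h=1}^r\Delta(\hat s_h)\bigg|\leq n^{-\kappa'}.
\]
\end{theorem}

The proof involves spherical integrals, as does the analysis of \citet{onatski2013}. Their limit is due to \citet{guionnet2005} in rank one, and their factorization into rank-one terms to \citet{guionnet2022} and \citet{husson2022}. We need a polynomial error bound that is uniform over diverging outliers, and give a direct proof in Lemma~\ref{lem_sphere}.

\section{Implications for prior elicitation}
The threshold does not involve $\alpha$ or $a_\theta$, in line with the insensitivity to these parameters reported by \citet{legramanti2020}. The stick-breaking weights enter our proofs only through a lower bound on the prior probabilities of $H^*$. In high dimensions, the number of retained factors is therefore governed by $b_\theta$ and $\theta_\infty$.

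When $n=p$, we have $\phi(s,x)=1+s-\log(sx)-(1+s)^2/\{s(1+x)\}$ for $x\geq1/s$, and both suprema in Definition~\ref{def_threshold} reduce to quadratic equations. The largest simulation in \citet{legramanti2020} has $n=p=100$, $\Sigma_0=I_p$, $b_\theta=2$ and $\theta_\infty=0.05$. Then $\tau=1+\beta=5$ and $s^*\approx13.0$. The weakest of their $15$ Gaussian factors has strength near $(10-\surd15)^2\approx38$, well above this value. Moving the spike to zero gives $s^*\approx3.3$, and also taking $b_\theta=0.02$ gives $s^*\approx1.5$. These figures are evaluations of an asymptotic formula rather than finite-sample guarantees, but they suggest that the default choices discard a wide range of detectable factors. By Corollary~\ref{cor_main}, the standardized prior with $b_\theta=1/\log n$ and $\theta_\infty=(np)^{-1/2}$ removes this loss asymptotically.

Our results concern the posterior itself and say nothing about the mixing of any sampler. They do not cover larger spikes, or the original prior when the true residual variances are unequal.

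\appendix
\section*{Appendix}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semi-definite order. The positive constants $c,C$ and the deterministic sequence $L$, with $1\leq L\leq n^{o(1)}$, may change between occurrences. Bounds involving $n$ are for large $n$.

\begin{proof}[of Proposition~\ref{prop_threshold}.]
With primes on $\phi$ and $J_i$ denoting derivatives in $x$,
\[
\phi'=\frac{(s-x)(x-1/s)_+}{x(1+\rho x)^2},\qquad J_1'=-\frac{\beta}{x(x+\beta)},\qquad J_0'-J_1'=\frac1\tau-\frac1{x+\beta}.
\]
The function $(x-s)(x-1/s)(x+\beta)/(1+\rho x)^2$ increases from $0$ to $\infty$ on $[s,\infty)$. Let $x_1$ be the point where it equals $\beta$. Then $\phi-J_1$ increases up to $x_1$ and decreases afterwards, and $c\beta\leq x_1-s\leq C\beta^{1/2}$ for bounded $s$.

Let $x_0$ maximize $\phi-J_0$, with $x_0=0$ if $\tau=0$. If $x_0>s$, the derivative of $\phi-J_1$ at $x_0$ is $\tau^{-1}-(x_0+\beta)^{-1}>(1+\beta)^{-1}-(s+\beta)^{-1}$. Hence $x_0<x_1$ and, as this derivative is Lipschitz on $[s,x_1]$, we have $x_1-x_0\geq c(s-1)$ for bounded $s$. In all cases $x_1-\max(x_0,s)$ is positive, and it is at least $c\beta(s-1)$ for bounded $s$. Since $0\leq\partial\phi/\partial s\leq1/\rho$, the $g_i$ are Lipschitz, and the envelope theorem gives, almost everywhere,
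\[
\Delta'(s)=(1-s^{-2})\int_{\max(x_0,1/s)}^{x_1}(1+\rho u)^{-2}\,du.
\]
Thus $\Delta$ is strictly increasing, and $c\beta(s-1)^2\leq\Delta'(s)\leq C(s-1)(s-1+\beta^{1/2})$ for bounded $s$.

Now take $s=1$, so that $\phi$ is non-positive and non-increasing in $x$. If $\tau=0$, then $\Delta(1)\leq-J_1(x_1)\leq-c\beta$. Otherwise $x=\tau x_1/(x_1+\beta)\leq x_1$ satisfies $J_0(x)=J_1(x_1)-\beta/(x_1+\beta)$, and again $\Delta(1)\leq-c\beta$.

In the other direction, $g_1(s)\geq\phi(s,s)-\beta$. Splitting the supremum in $g_0$ at any $\bar x\in[\tau,s]$ yields
\[
\Delta(s)\geq\min\{\phi(s,s)-\phi(s,\bar x),\,J_0(\bar x)\}-\beta,
\]
where $J_0=\infty$ if $\tau=0$. For large $s$, the choice $\bar x=s^{1/2}$ gives $\Delta(s)\geq cs^{1/2}-\beta$, so $s^*$ exists and is bounded. For $4\beta\leq s-1\leq1$, the choice $\bar x=(1+s)/2$ gives $\Delta(s)\geq c(s-1)^3-\beta$. Therefore $s^*-1\leq C\beta^{1/3}$. Finally, integrating the upper bound on $\Delta'$ gives $c\beta\leq(s^*-1)^3+(s^*-1)^2\beta^{1/2}$, so $s^*-1\geq c\beta^{1/3}$.
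\end{proof}

We next record some facts about the prior. Fix $r<H$. If $v_1,\ldots,v_r\leq1/2$ and $1-v_{r+1}\leq1/(2+2\alpha)$, the first $r$ columns are all active with probability at least $2^{-r^2}$, and the expected number of other active columns is at most $1/2$. Hence
\begin{equation}
\pr(H^*=r)\geq\exp\{-C(r+1)^2\}.
\label{eq_labels}
\end{equation}
Discard the columns with $\theta_h=0$ and let $k$ be the number remaining, so $k=H^*$ if $\theta_\infty=0$ and $k=H$ otherwise. Let $X\in\Re^{n\times k}$ have entries $\theta_h^{1/2}\eta_{ih}$, and let $\Xi\in\Re^{p\times k}$ have rows $\xi_j$ with entries $\lambda_{jh}/(\gamma_j\theta_h^{1/2})$. With $\Gamma=\diag(\gamma_j)$, the matrix $M=\eta\Lambda^\T=X\Xi^\T\Gamma$ has columns $\mu_j=\gamma_jX\xi_j$. Given which columns are active, $X$, $\Xi$ and $\Sigma$ are independent under the prior, and $\Xi$ is standard Gaussian. The columns of $X$ are independent, and at a vector of squared length $d$ their slab and spike densities are
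\[
q_1(d)\propto(2b_\theta+d)^{-n/2-a_\theta},\qquad q_0(d)\propto\exp\{-d/(2\theta_\infty)\}.
\]

Suppose that $r$ columns are active. Let $\bar q(d_1,\ldots,d_k)$ be the density of $X$ evaluated at $XO$ and averaged over uniform orthogonal $O$, where the $d_h$ are the eigenvalues of $X^\T X$. Let $q^*$ be the maximum of $\prod_{h\in\mathcal I}q_1(d_h)\prod_{h\notin\mathcal I}q_0(d_h)$ over sets $\mathcal I$ of size $r$. Then
\begin{equation}
\bar q\leq q^*,\qquad\qquad \bar q\geq n^{-Ck^2}q^*\quad\mbox{if }\max_hd_h\leq n^C.
\label{eq_rotate}
\end{equation}
Indeed, the squared column lengths of $XO$ form a convex combination of permutations of $(d_h)$, and the $\log q_i$ are convex. For the lower bound, the $\log q_i$ are $n^C$-Lipschitz, so it suffices to restrict $O$ to a ball of radius $n^{-C}$ about a suitable diagonalizing matrix. By a volumetric covering argument, an operator norm ball of radius $u\leq1$ has Haar measure at least $(u/3)^{k^2}$.

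\begin{lemma}\label{lem_balance}
Let $X_1$ and $\Xi_1$ consist of the $r\leq n^{o(1)}$ active columns of $X$ and $\Xi$. Under the prior, conditionally on $X_1\Xi_1^\T=T$ with $\|T\|\leq n^C$, we have $X_1X_1^\T\preceq Cr(I+TT^\T/n)$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem_balance}.]
Write $X_1=UR$, $\Xi_1=VR'$ and $T=UAV^\T$, where $U$ and $V$ are orthonormal bases chosen as functions of the two column spaces, which $T$ determines. Lebesgue measure for $X_1$ is proportional to the product of the uniform measure for its column space and $|\det R|^n$ times Haar measure on the invertible $r\times r$ matrices. The same holds for $\Xi_1$ with exponent $p$. Since $R'^\T=R^{-1}A$, the conditional density of $R$ with respect to Haar measure is proportional to
\[
|\det R|^{n-p}\exp(-\|R^{-1}A\|_F^2/2)\prod\nolimits_hq_1\{(R^\T R)_{hh}\}.
\]
By the polar decomposition, $\Theta=(RR^\T)^{-1}$ has Lebesgue density
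\[
f(\Theta)\propto\det(\Theta)^{(p-r-1)/2+a_\theta}\det(I+2b_\theta\Theta)^{-n/2-a_\theta}\exp\{-\tr(AA^\T\Theta)/2\}\,\omega(\Theta),
\]
where $\omega=\bar q/q^*$ is evaluated at the eigenvalues of $\Theta^{-1}$. Put $\Upsilon=r^{-1}(I+AA^\T/n)^{-1}$, so that $\tr(\Upsilon)\leq1$ and $\tr(AA^\T\Upsilon)\leq n$. By \eqref{eq_rotate}, $\omega(\Theta)\leq1$ and $\omega(\Theta+\Upsilon)\geq n^{-Cr^2}$. Consequently
\[
f(\Theta+\Upsilon)\geq e^{-Cn}\det(I+\Theta^{-1}\Upsilon)^{p/4}f(\Theta).
\]
Where $\Theta^{-1}\preceq C'\Upsilon^{-1}$ fails, the determinant exceeds $C'$. For a large constant $C'$ we thus have $f(\Theta)\leq e^{-n}f(\Theta+\Upsilon)$ on that set, and integration completes the proof.
\end{proof}

\begin{proof}[of Theorem~\ref{thm_sigma}.]
We condition on the true factors $\eta_0$, and may assume $\|\eta_0\|_F^2\leq2nH_0$. Let $y_j$, $\mu_{0j}$ and $\epsilon_j$ be the columns of $Y$, $M_0=\eta_0\Lambda_0^\T$ and $Y-M_0$. Let $P$ project onto the orthogonal complement of the columns of $\eta_0$. Let $\mathcal A$ be the set of data for which $\|Y-M_0\|^2\leq Cn$ and, for all $j$, both $|\epsilon_j|^2$ and $|P\epsilon_j|^2$ are within $n^{2/3}$ of $n\sigma_{0j}^2$. Its true probability tends to one. We say that a statement holds \emph{a posteriori} if the posterior probability of its failure, times the indicator $1_{\mathcal A}$, has true expectation $O(n^{-2})$.

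\emph{Step 1: prior tails.} Let $f(M,\Sigma)$ be the likelihood and $\hat f=\sup_\Sigma f(M_0,\Sigma)$. Consider the parameters with $H^*=H_0$, active $\theta_h\in[1,2]$, active factors and loadings entrywise within $n^{-C}$ of $(\eta_0,\Lambda_0)$, the remaining entries of $\eta$ and $\Xi$ within $n^{-C}$ of zero, and $\sigma_j^2$ within $n^{-C}$ of $|\epsilon_j|^2/n$. On $\mathcal A$, this set has prior mass at least $e^{-nL}$ by \eqref{eq_labels}, and $f\geq\hat f/2$ on it. The marginal density of the data therefore satisfies $m(Y)\geq e^{-nL_0}\hat f$ for some $1\leq L_0\leq n^{o(1)}$. Since $\hat f$ dominates the true density, the usual remaining mass argument \citep[Ch.~8]{ghosal2017} gives
\begin{equation}
E_0\{\Pi(\mathcal B\mid Y)1_{\mathcal A}\}\leq e^{nL_0}\,\pr(\mathcal B,\ Y\in\mathcal A)
\label{eq_transfer}
\end{equation}
for any event $\mathcal B$. Here $E_0$ is the true expectation and $\pr$ is the joint law under the Bayesian model. By the gamma tail, $\sum_j\sigma_j^{-2}\leq CnL_0$ except with prior probability $e^{-2nL_0}$. On this event all $\sigma_j^2\geq n^{-2}$, and at least $p/2$ indices have $\gamma_j^2\geq1/(C_1L_0)$ for a constant $C_1$.

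We claim that $k\leq L$ a posteriori, which needs proof only if $\theta_\infty=0$. Put $t=C_1L_0n^{-1}\log n$. The slab gives $(0,t)$ mass at most $2^{a_\theta}e^{-b_\theta/(2t)}$. Take $K_0=\lceil CL_0^2b_\theta^{-1}\log n\rceil$ with $C$ large. Except with prior probability $e^{-2nL_0}$, if $H^*\geq2K_0$ then at least $K_0$ of the first $2K_0$ active columns have $\theta_h\geq t$. Let $\eta'$ contain the factors of the first $K_0$ such columns, and let $P'$ project onto their span. Given $(\eta,\theta,\Sigma)$, the $y_j$ are independent Gaussian vectors under the model, and at least $p/2$ of them have covariance $\succeq(n^{-1}\log n)\eta'\eta'^\T$. On $\mathcal A$ we have $\|P'(Y-M_0)\|_F^2\leq CnK_0$. Markov's inequality for $\exp\{-\|P'(Y-M_0)\|_F^2/2\}$ bounds the model probability of $\mathcal A$, given such $(\theta,\Sigma)$, by
\[
e^{CnK_0}E\det\{I+(n^{-1}\log n)\eta'^\T\eta'\}^{-p/4}\leq
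e^{CnK_0}\big[E\{1+(n^{-1}\log n)\chi^2_{n-K_0}\}^{-p/4}\big]^{K_0}\leq e^{-nK_0}.
\]
The first inequality follows by orthogonalizing the columns of $\eta'$ in turn, and the second by splitting at $\chi^2_{n-K_0}=n(\log n)^{-1/2}$. Now \eqref{eq_transfer} proves the claim. Gaussian tails and \eqref{eq_transfer} then give $\|\eta\|_F^2+\|\Xi\|_F^2\leq nL$ a posteriori.

\emph{Step 2: global bounds.} On $\mathcal A$ we have $\max_j|y_j|^2\leq nv$ for some $1\leq v\leq n^{o(1)}$. Given $X$, the likelihood of $\sigma_j^2$ is the $N_n(0,\sigma_j^2I+\gamma_j^2XX^\T)$ density at $y_j$. If $k\leq n/2$, its value at any $\sigma_j^2\geq2Cv$ is at most $e^{n/2}C^{-n/4}$ times its value anywhere in $[v,2v]$. This interval has prior mass $n^{-o(1)}$, so $\max_j\sigma_j^2\leq L$ a posteriori.

Let $a_j$ be the squared length of the projection of $\epsilon_j$ onto the column space of $M-M_0$. If $k\leq L$, then $\sum_ja_j\leq nL$ on $\mathcal A$, and
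\begin{equation}
|y_j-\mu_j|^2\geq|\epsilon_j|^2-2a_j+|\mu_j-\mu_{0j}|^2/2.
\label{eq_basic}
\end{equation}
Suppose that $n^{-2}\leq\sigma_j^2\leq L$. If $a_j\leq|\epsilon_j|^2/4$, we set aside the last term of \eqref{eq_basic} and maximize over $\sigma_j^2$, which shows that column $j$ contributes at most $Ca_j-|\mu_j-\mu_{0j}|^2/L$ to $\log(f/\hat f)$. There are at most $L$ other columns, and each contributes at most $Cn\log n-|\mu_j-\mu_{0j}|^2/L$. Thus $f\leq\hat f\exp(nL-\|M-M_0\|_F^2/L)$, and the lower bound on $m(Y)$ gives $\|M-M_0\|_F^2\leq nL$ a posteriori.

The likelihood depends on $(X_1,\Xi_1)$ only through $T=X_1\Xi_1^\T$, so Lemma~\ref{lem_balance} also holds under the posterior. As $\theta_\infty\leq C/n$, the inactive columns of $X$ have squared Frobenius norm at most $L$, and $\|T-M\Gamma^{-1}\|^2\leq nL$. We conclude that, a posteriori,
\begin{equation}
k\leq L,\quad n^{-2}\leq\sigma_j^2\leq L\ \mbox{ for all }j,\quad \|\Xi\|_F^2+\|M-M_0\|_F^2\leq nL,\quad XX^\T\preceq L(I+M\Gamma^{-2}M^\T/n).
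\label{eq_global}
\end{equation}
All failure probabilities so far are $O(e^{-cn})$. The same arguments apply, uniformly in $j$, to the posterior given the data $Y_{-j}$ without column $j$, with variable $j$ removed from \eqref{eq_global}.

\emph{Step 3: leaving out one variable.} Let $\Phi$ be the projection in Condition~\ref{cond_truth}, so $M_0=M_0\Phi$. Define $w\in\Re^p$ by $w_j=0$ and $w_l=\Phi_{lj}/(1-\Phi_{jj})$ for $l\neq j$. Then $\mu_{0j}=M_0w$ and $|w|^2\leq2n^{-\nu}$. The vector $\zeta_j=\Xi^\T\Gamma w$ satisfies $X\zeta_j=Mw$. Hence \eqref{eq_global}, with or without variable $j$, implies
\begin{equation}
|\zeta_j|^2\leq Ln^{1-\nu},\qquad|y_j-X\zeta_j|^2\leq|\epsilon_j|^2+Ln^{1-\nu/2},\qquad\log\det(I+CX^\T X)\leq L.
\label{eq_zeta}
\end{equation}
Recall that $y^\T(\sigma^2I+\gamma^2XX^\T)^{-1}y=\min_\zeta(\sigma^{-2}|y-X\zeta|^2+\gamma^{-2}|\zeta|^2)$. On $\mathcal A$, apart from an event of probability $O(e^{-cn})$, the reduced form of \eqref{eq_global} has probability at least $1/2$ under $\Pi(\cdot\mid Y_{-j})$ for every $j$. Restricting $\sigma_j^2$ to $[\sigma_{0j}^2,\sigma_{0j}^2+1/n]$ then bounds the predictive density from below:
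\[
m(y_j\mid Y_{-j})\geq f_{0j}(y_j)\exp(-Ln^{1-\nu/2}),
\]
where $f_{0j}$ is the true density of $y_j$. Under the truth $y_j$ is independent of $Y_{-j}$, and under $\Pi(\cdot\mid Y_{-j})$ the vector $\xi_j$ is standard Gaussian given $k$. Arguing as in \eqref{eq_transfer} with $\Pi(\cdot\mid Y_{-j})$ as the prior, the event $\{k\leq L,\ |\xi_j|^2>n^{1-\nu/3}\}$ has expected posterior probability at most $\exp(Ln^{1-\nu/2}-n^{1-\nu/3}/4)$ on this set of data. Thus $\max_j|\xi_j|^2\leq n^{1-\nu/3}$ a posteriori.

\emph{Step 4: the residual variances.} Put $\iota=1$ for the standardized prior and $\iota=0$ for the original one. By the full conditional of $\sigma_j^2$ given $(\eta,\Lambda,\theta)$, the quantity $\sigma_j^{-2}(2b_\sigma+|y_j-\mu_j|^2)+\iota|\xi_j|^2$ is chi-squared with $n+\iota k+2a_\sigma$ degrees of freedom. So a posteriori, uniformly in $j$,
\begin{equation}
n\sigma_j^2=(2b_\sigma+|y_j-\mu_j|^2)\{1+O(n^{-\nu/3})\}.
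\label{eq_sigma}
\end{equation}
By the full conditional of $\xi_j$, the quantity $|y_j-\gamma_jX\xi_j|^2+\sigma_j^2|\xi_j|^2$ exceeds its minimum over $\xi_j$ by $\sigma_j^2\chi_k^2$. Comparing with $\zeta_j/\gamma_j$ and using \eqref{eq_zeta} and $\sigma_j^2/\gamma_j^2\leq L$, we get $|y_j-\mu_j|^2\leq|\epsilon_j|^2+Ln^{1-\nu/2}$ for all $j$, a posteriori.

For the reverse bound, $PM_0=0$ and \eqref{eq_global} give $\|PX\|^2\leq L(1+\gamma_{\min}^{-2})$, where $\gamma_{\min}=\min_j\gamma_j$. Therefore
\[
|y_j-\mu_j|\geq|P\epsilon_j|-|P\mu_j|,\qquad|P\mu_j|^2\leq L\gamma_j^2(1+\gamma_{\min}^{-2})n^{1-\nu/3}.
\]
At an index attaining $\gamma_{\min}$, the last bound is $Ln^{1-\nu/3}$. Then \eqref{eq_sigma} gives $\sigma_j\geq c$ at that index, so $\gamma_{\min}\geq c$. It follows that $|P\mu_j|^2\leq Ln^{1-\nu/3}$ for every $j$, and \eqref{eq_sigma} yields $\max_j|\sigma_j^2/\sigma_{0j}^2-1|\leq Ln^{-\nu/6}$.
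\end{proof}

Let $F$ be the Marchenko--Pastur law with ratio $\rho^2$ and mean one, including its atom at zero if $n>p$. Its upper edge is $\psi(1)$, and $G(z)=\int(z-\ell)^{-1}dF(\ell)$ satisfies $G\{\psi(s)\}=1/\{\rho(s+\rho)\}$ for $s\geq1$. We use two known facts about $WW^\T/p$, for an $n\times p$ standard Gaussian matrix $W$. Its largest eigenvalue is at most $\psi(1)+n^{-1/4}$ with probability tending to one \citep{davidson2001}. The Kolmogorov distance between its spectral distribution and $F$ is $O(n^{-1/8})$ in probability \citep{bai2003}.

\begin{lemma}\label{lem_spectrum}
Let $H_0\leq K\leq n^{o(1)}$. There is a fixed $\kappa\in(0,1/4)$ such that, with probability tending to one, for all $\Sigma\in\mathcal S$ and all continuously differentiable $f$ on $[0,\psi(1)+n^{-\kappa}]$,
\begin{equation}
\ell_1\leq n^C,\qquad|\ell_{K+1}-\psi(1)|\leq n^{-\kappa},\qquad\Big|\frac1n\sum_{i>K}f(\ell_i)-\int f\,dF\Big|\leq n^{-\kappa}\sup(|f|+|f'|).
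\label{eq_spectrum}
\end{equation}
If $s$ is a bounded sequence with $s-1\geq n^{-o(1)}$, then also $N(s+n^{-\kappa})\leq\#\{h:\hat s_h>s\}\leq N(s-n^{-\kappa})$ for all $\Sigma\in\mathcal S$, with probability tending to one.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem_spectrum}.]
Replacing $\Sigma_0$ by $\Sigma\in\mathcal S$ multiplies each $\ell_i$ by $1+O(n^{-\nu/7})$, and $\psi'(s)\geq1/L$. After reducing $\kappa$, it is thus enough to treat $\Sigma=\Sigma_0$. We follow the standard argument for spiked models \citep[e.g.,][]{paul2007}. A rotation of the variables gives $Y\Sigma_0^{-1}Y^\T/p=B_0+W_1DW_1^\T/p$, where $W=(W_1,W_2)$, $B_0=W_2W_2^\T/p$ and $D=\diag(1+s_h/\rho)$. Both this matrix and $B_0$ differ from $WW^\T/p$ by rank $H_0$. So \eqref{eq_spectrum} follows from the two facts above, interlacing, and the bound $F\{[\psi(1)-u,\psi(1)]\}\geq cu^{3/2}$ for small $u$.

For $z=\psi(s)$, the matrix $zI-B_0$ is positive definite with inverse of norm at most $L$. The number of $\ell_h>z$ equals the number of eigenvalues of $D^{1/2}W_1^\T(zI-B_0)^{-1}W_1D^{1/2}/p$ above one. By Chebyshev's inequality given $B_0$ and the Kolmogorov bound, $W_1^\T(zI-B_0)^{-1}W_1/p$ is within $n^{-1/9}$ in operator norm of $\rho^2G(z)I=(1+s/\rho)^{-1}I$, with probability tending to one. The last claim follows.
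\end{proof}

\begin{lemma}\label{lem_sphere}
Let $B\succeq0$ be an $n\times n$ matrix whose eigenvalues satisfy \eqref{eq_spectrum}, and let $u_1,\ldots,u_k$ be a uniformly random orthonormal frame, with $k\leq K$. For $x_1,\ldots,x_k>0$ put
\[
Z(x)=E\prod_{h=1}^k(1+\rho x_h)^{-p/2}\exp\Big(\frac n2\,t_h\,u_h^\T Bu_h\Big),\qquad t_h=\frac{x_h}{\rho(1+\rho x_h)}.
\]
Then $(2/n)\log Z(x)-\sum_h\phi(\hat s_h,x_h)$ is at least $-n^{-\kappa/9}$. If $x_1\geq\cdots\geq x_k$, it is also at most $n^{-\kappa/9}$.
\end{lemma}

\begin{proof}[of Lemma~\ref{lem_sphere}.]
Consider the convex function
\[
\Psi_h(z)=zt_h-1-\int\log\{t_h(z-\ell)\}\,dF(\ell),\qquad z\geq\psi(\hat s_h).
\]
Its derivative is $t_h-G(z)$, so it is minimized at $z_h^*=\psi\{\max(\hat s_h,1/x_h)\}$. The difference $\Psi_h(z_h^*)-\rho^{-2}\log(1+\rho x_h)$ vanishes as $x_h\to0$, and its derivative in $x_h$ is $\{z_h^*-\psi(x_h)\}/\{\rho(1+\rho x_h)^2\}$. Hence it equals $\phi(\hat s_h,x_h)$. It remains to compare $\sum_h\Psi_h(z_h^*)$ with
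\[
S=(2/n)\log E\exp\Big(\frac n2\sum\nolimits_ht_hu_h^\T Bu_h\Big).
\]
Put $z_h=z_h^*+n^{-\kappa/4}$ and $w_h(\ell)=1/\{t_h(z_h-\ell)\}$, so that $0\leq\Psi_h(z_h)-\Psi_h(z_h^*)\leq Cn^{-\kappa/4}$. We have $t_h\geq G(z_h^*)\geq1/z_h^*$ and $t_hz_h\leq n^C$. On $[0,\psi(1)+n^{-\kappa}]$ this gives $n^{-C}\leq w_h\leq Cn^{\kappa/4}$, and the derivatives of $w_h$ and $\log w_h$ are $O(n^{\kappa/2})$. So \eqref{eq_spectrum} holds for these two functions with error $O(n^{-\kappa/2})$, even if $O(K)$ terms are added or removed.

\emph{Upper bound.} Take $B$ diagonal, and let $Q$ be the top $K\times k$ block of $(u_1,\ldots,u_k)$. It has density proportional to $\det(I-Q^\T Q)^{n'/2}$ on $\{\|Q\|<1\}$, where $n'=n-K-k-1$ \citep[Ch.~7]{eaton1989}. Restricting the normalizing integral to $\|Q\|\leq n^{-1/2}$ shows that
\begin{equation}
E\det(I-Q^\T Q)^{-n'/2}\leq e^kn^{Kk/2}.
\label{eq_block}
\end{equation}
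The other rows equal $\tilde U(I-Q^\T Q)^{1/2}$, for an independent uniform frame $\tilde U$. Put $D=\diag(t_h)$ and $A=D^{1/2}Q^\T QD^{1/2}$. Let $(a_h)$ and $(t_h')$ be the decreasingly ordered eigenvalues of $A$ and $D-A$. By von Neumann's trace inequality, the top rows contribute at most $\sum_h\ell_ha_h$ to $\sum_ht_hu_h^\T Bu_h$. Given $Q$, the contribution of the other rows has the law of $\sum_ht_h'\tilde u_h^\T\diag(\ell_{K+1},\ldots,\ell_n)\tilde u_h$.

Condition on the columns of $\tilde U$ in turn. Each of these quadratic forms is stochastically smaller than $u^\T B'u$, where $u$ is uniform on the unit sphere of $\Re^{n'}$ and $B'=\diag(\ell_{K+1},\ldots,\ell_{K+n'})$. This follows from interlacing and from the fact that a weighted average increases when its smallest terms are dropped. For $z>\ell_{K+1}$ and $t>0$, the inequality $e^{-y}\leq1/(ey)$ and the identity $E\{u^\T(zI-B')u\}^{-n'/2}=\det(zI-B')^{-1/2}$ give
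\[
E\exp(nt\,u^\T B'u/2)\leq(et)^{-n'/2}e^{ntz/2}\det(zI-B')^{-1/2}.
\]
Let $\chi(t)=\inf_{z>\ell_{K+1}}\{tz-n^{-1}\log\det(zI-B')\}$. Since $\prod_ht_h'=\det(I-Q^\T Q)\prod_ht_h$, the expectation in $S$, given $Q$, is at most
\[
\det(I-Q^\T Q)^{-n'/2}\prod\nolimits_h(et_h)^{-n'/2}\exp[n\{\ell_ha_h+\chi(t_h')\}/2].
\]
As the $t_h$ are decreasing, Lidskii's theorem \citep[\S~III.4]{bhatia1997} states that $(t_h-a_h)$ is majorized by $(t_h')$. The function $\chi$ is concave, so $\sum_h\chi(t_h')\leq\sum_h\chi(t_h-a_h)$. Since $z_h>\ell_h$,
\[
\ell_ha_h+\chi(t_h-a_h)\leq z_ht_h-n^{-1}\log\det(z_hI-B').
\]
With \eqref{eq_block} and \eqref{eq_spectrum}, this gives $S\leq\sum_h\Psi_h(z_h)+Ln^{-\kappa/2}$.

\emph{Lower bound.} Condition on the $u_h$ in turn and use interlacing. For any order of the $t_h$, we obtain $S\geq\sum_h(2/n)\log E\exp(nt_hu^\T B_hu/2)$. Here $u$ is uniform on the unit sphere of $\Re^{n-h+1}$ and $B_h=\diag(\ell_h,\ell_{h+1}',\ldots,\ell_n')$, where $\ell_i'=\ell_i$ for $i>K$ and $\ell_i'=0$ otherwise. Write $u=g/|g|$ with $g=(g_h,\ldots,g_n)\sim N(0,I/n)$, and put $\omega=1-G(z_h)/t_h\in[0,1]$. We change measure to independent coordinates
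\[
g_h\sim N(\omega^{1/2},1/n),\qquad g_i\sim N\{0,w_h(\ell_i')/n\}\quad(i>h).
\]
By \eqref{eq_spectrum}, $2/n$ times the Kullback--Leibler divergence of the new law from the old is $-\int\log w_h\,dF+O(n^{-\kappa/2})$. Under the new law $|g|^2=1+O(n^{-\kappa/2})$, apart from an event whose probability is smaller than any power of $n$, and
\[
t_hu^\T B_hu=t_hz_h-\{t_h(z_h-\ell_h)g_h^2+\chi^2_{n-h}/n\}/|g|^2.
\]
If $z_h^*=\psi(\hat s_h)$, then $z_h-\ell_h\leq2n^{-\kappa/4}$. Otherwise $t_h=G(z_h^*)$, so that $t_hz_h\leq C$, and $\omega\leq Cn^{-\kappa/8}$ because $\log G$ is H\"older continuous of order $1/2$. In both cases $t_hu^\T B_hu$ has mean at least $t_hz_h-1-Cn^{-\kappa/8}$. Jensen's inequality now gives $S\geq\sum_h\Psi_h(z_h)-Ln^{-\kappa/8}$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm_bf}.]
Enlarge $K$ so that $K\geq\max(k,H_0)$, and work on the event \eqref{eq_spectrum}. Let $d_h=\rho x_h$ be the eigenvalues of $X^\T X$. The left singular vectors of $X$ form a uniform frame independent of $d$, and given $X$ the columns of $Y\Sigma^{-1/2}$ are independent $N_n(0,I+XX^\T)$. Hence $m(Y\mid H^*=r,\Sigma)/f(0,\Sigma)$ is the prior mean of $Z(x)$, with $B=Y\Sigma^{-1}Y^\T/p$.

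By the Jacobian of the singular value decomposition \citep[Theorems 2.1.14 and 3.2.17]{muirhead1982} and Stirling's formula, $d$ has density
\[
n^{O(k^2)}\,\bar q(d)\prod\nolimits_h(2\pi ed_h/n)^{n/2}d_h^{-(k+1)/2}\prod\nolimits_{h<l}|d_h-d_l|.
\]
Inserting the normalizing constants of $q_0$ and $q_1$, we find for $d=\rho x$ that
\[
(2\pi ed/n)^{n/2}q_0(d)=e^{-nJ_0(x)/2},\qquad(2\pi ed/n)^{n/2}q_1(d)=n^{O(1)}(2b_\theta+d)^{-a_\theta}e^{-nJ_1(x)/2}.
\]
For an upper bound, order the $x_h$, apply Lemma~\ref{lem_sphere} and \eqref{eq_rotate}, and replace the maximum over $\mathcal I$ by a sum. Up to a factor $\exp(n^{1-\kappa/9})$, each term is at most a product of integrals
\[
\int_0^\infty(x+1/x)^{2k}\exp[n\{\phi(\hat s_h,x)-J_i(x)\}/2]\,dx\leq n^{Ck}e^{ng_i(\hat s_h)/2},
\]
with $i=1$ for $h\in\mathcal I$ and $i=0$ otherwise. The inequality holds because $x(\phi-J_i)'$ is at least $1/2$ for $x\leq n^{-C}$ and at most $-c$ for $x\geq n^C$. Since $\Delta$ is increasing, the largest product has $\mathcal I=\{1,\ldots,r\}$.

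For a lower bound, use this same $\mathcal I$. The maximizers of $\phi(\hat s_h,\cdot)-J_i$ lie in $[n^{-C},n^C]$, where these functions have polynomially bounded derivatives. Restrict the $x_h$ to polynomially short intervals next to the maximizers, separated from each other by at least $n^{-C}$, and apply the lower bounds in Lemma~\ref{lem_sphere} and \eqref{eq_rotate}. The two bounds together give
\[
\frac2n\log\frac{m(Y\mid H^*=r,\Sigma)}{f(0,\Sigma)}=\sum_{h\leq r}g_1(\hat s_h)+\sum_{r<h\leq k}g_0(\hat s_h)+O(n^{-\kappa/9}).
\]
Subtracting the case $r=0$ proves the theorem with $\kappa'=\kappa/10$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm_main}.]
Take $K\geq H_0$ as in Theorem~\ref{thm_sigma}, and fix $0<\varepsilon<\min(\kappa',\nu/7)$. By that theorem, it suffices to control the posterior given $\Sigma$ and $H^*\leq K$, uniformly in $\Sigma\in\mathcal S$. Proposition~\ref{prop_threshold} gives $1/L\leq s^*-1\leq C$. So by Lemma~\ref{lem_spectrum}, with probability tending to one, the counts $r_\pm=\#\{h:\hat s_h>s^*\pm n^{-\varepsilon}/2\}$ satisfy
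\[
N(s^*+n^{-\varepsilon})\leq r_+\leq r_-\leq N(s^*-n^{-\varepsilon})\leq H_0.
\]
By the bound on $\Delta'$, we have $\Delta(\hat s_h)\geq n^{-\varepsilon}/L$ for $h\leq r_+$, and $\Delta(\hat s_h)\leq-n^{-\varepsilon}/L$ for $h>r_-$. Under the standardized prior, compare each $r<r_+$ with $r_+$ and each $r>r_-$ with $r_-$, using Theorem~\ref{thm_bf} and \eqref{eq_labels}. This gives
\begin{equation}
\Pi(H^*\notin[r_+,r_-]\mid Y,\Sigma,H^*\leq K)\leq\exp(-n^{1-\varepsilon}/L),
\label{eq_final}
\end{equation}
which proves the theorem for that prior.

Now consider the original prior with $\Sigma_0=I_p$. Let $\mathcal E$ be the event $\sum_{j}\sum_{h\leq k}\lambda_{jh}^2/\theta_h\leq nL_1$, with $L_1\leq n^{o(1)}$ large. By \eqref{eq_global}, its posterior probability tends to one. It also has probability at least $1/2$ under the conditional posterior in \eqref{eq_final}, for data in $\mathcal A$ and every $\Sigma\in\mathcal S$. Indeed, \eqref{eq_basic} gives $f(M,\Sigma)\leq e^{nL}f(M_0,\Sigma)$, the construction in Step 1 bounds the conditional marginal likelihood below by $e^{-nL}f(M_0,\Sigma)$, and the complement of $\mathcal E$ has prior probability at most $e^{-cnL_1}$.

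On $\mathcal E$, the two priors given $\Sigma\in\mathcal S$ and $H^*\leq K$ have a density ratio between $\exp(\pm Ln^{1-\nu/7})$. Hence, under the original prior, the conditional posterior probability of $\mathcal E\cap\{H^*\notin[r_+,r_-]\}$ is at most $2\exp(Ln^{1-\nu/7}-n^{1-\varepsilon}/L)$. This tends to zero because $\varepsilon<\nu/7$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bai et~al., 2003]{bai2003}
Bai, Z.~D., Miao, B., and Yao, J.-F. (2003). Convergence rates of spectral distributions of large sample covariance matrices. {\em SIAM J. Matrix Anal. Appl.}, 25:105--127.

\bibitem[Baik et~al., 2005]{baik2005}
Baik, J., Ben~Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Ann. Prob.}, 33:1643--1697.

\bibitem[Bhatia, 1997]{bhatia1997}
Bhatia, R. (1997). {\em Matrix Analysis}. Springer, New York.

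\bibitem[Bhattacharya and Dunson, 2011]{bhattacharya2011}
Bhattacharya, A. and Dunson, D.~B. (2011). Sparse Bayesian infinite factor models. {\em Biometrika}, 98:291--306.

\bibitem[Davidson and Szarek, 2001]{davidson2001}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, Amsterdam.

\bibitem[Drton et~al., 2026]{drton2026}
Drton, M., McCormack, A., and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

\bibitem[Eaton, 1989]{eaton1989}
Eaton, M.~L. (1989). {\em Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, Hayward.

\bibitem[Fan et~al., 2022]{fan2022}
Fan, J., Guo, J., and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. {\em J. Am. Statist. Assoc.}, 117:852--861.

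\bibitem[Fr\"uhwirth-Schnatter, 2023]{fruhwirth2023}
Fr\"uhwirth-Schnatter, S. (2023). Generalized cumulative shrinkage process priors with applications to sparse Bayesian factor analysis. {\em Phil. Trans. R. Soc. {\normalfont A}}, 381:20220148.

\bibitem[Gao and Zhou, 2015]{gao2015}
Gao, C. and Zhou, H.~H. (2015). Rate-optimal posterior contraction for sparse PCA. {\em Ann. Statist.}, 43:785--818.

\bibitem[Ghosal and van~der Vaart, 2017]{ghosal2017}
Ghosal, S. and van~der Vaart, A. (2017). {\em Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Grushanina, 2026]{grushanina2026}
Grushanina, M. (2026). Weak factor recovery in sparse Bayesian factor models under exchangeable shrinkage process prior. arXiv:2610.40491.

\bibitem[Guionnet and Husson, 2022]{guionnet2022}
Guionnet, A. and Husson, J. (2022). Asymptotics of $k$ dimensional spherical integrals and applications. {\em ALEA}, 19:769--797.

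\bibitem[Guionnet and Ma\"{\i}da, 2005]{guionnet2005}
Guionnet, A. and Ma\"{\i}da, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. {\em J. Funct. Anal.}, 222:435--490.

\bibitem[Hoyle, 2008]{hoyle2008}
Hoyle, D.~C. (2008). Automatic PCA dimension selection for high dimensional data and small sample sizes. {\em J. Mach. Learn. Res.}, 9:2733--2759.

\bibitem[Husson and Ko, 2022]{husson2022}
Husson, J. and Ko, J. (2022). Spherical integrals of sublinear rank. arXiv:2208.03642.

\bibitem[Kritchman and Nadler, 2009]{kritchman2009}
Kritchman, S. and Nadler, B. (2009). Non-parametric detection of the number of signals: hypothesis testing and random matrix theory. {\em IEEE Trans. Signal Process.}, 57:3930--3941.

\bibitem[Lee et~al., 2024]{lee2024}
Lee, K., Park, S., Kim, S., and Lee, J. (2024). Bayesian analysis of spiked covariance models: correcting eigenvalue bias and determining the number of spikes. arXiv:2412.10753.

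\bibitem[Legramanti et~al., 2020]{legramanti2020}
Legramanti, S., Durante, D., and Dunson, D.~B. (2020). Bayesian cumulative shrinkage for infinite factorizations. {\em Biometrika}, 107:745--752.

\bibitem[Muirhead, 1982]{muirhead1982}
Muirhead, R.~J. (1982). {\em Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem[Nakajima et~al., 2012]{nakajima2012}
Nakajima, S., Tomioka, R., Sugiyama, M., and Babacan, S.~D. (2012). Perfect dimensionality recovery by variational Bayesian PCA. {\em Adv. Neural Inf. Process. Syst.}, 25:971--979.

\bibitem[Ohn and Kim, 2022]{ohn2022}
Ohn, I. and Kim, Y. (2022). Posterior consistency of factor dimensionality in high-dimensional sparse factor models. {\em Bayesian Anal.}, 17:491--514.

\bibitem[Ohn et~al., 2024]{ohn2024}
Ohn, I., Lin, L., and Kim, Y. (2024). A Bayesian sparse factor model with adaptive posterior concentration. {\em Bayesian Anal.}, 19:1277--1301.

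\bibitem[Onatski et~al., 2013]{onatski2013}
Onatski, A., Moreira, M.~J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\em Ann. Statist.}, 41:1204--1231.

\bibitem[Paul, 2007]{paul2007}
Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\em Statist. Sinica}, 17:1617--1642.

\end{thebibliography}

\end{document}
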